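# Many Breaking Points with Few Seats

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary divisor methods distribute $H$ seats among $n$ states by rounding at a threshold $\delta\in[0,1]$. The thresholds at which the outcome changes are called *breaking points*. Cembrano, Correa, Schmidt-Kraepelin, Tsigonias-Dimitriadis, and Verdugo tied their number to the complexity of $k$-levels in line arrangements and obtained instances with $ne^{\Omega(\sqrt{\ln n})}$ breaking points. Their construction gives no control over the house size, and they asked for bounds in both $n$ and $H$.

With $\nu=\min\{n,H\}$ large, we construct instances with at most $n$ states, at most $H$ seats, and at least $\nu^{1+1/(\ln\ln\nu)^4}$ breaking points. Thus, as many seats as states already suffice to exceed the previous bound. When $H\ge n^{1+1/\ln\ln n}$, we obtain $n^{1+1/(\ln\ln n)^3}$ breaking points. This second bound also holds for $k$-levels of $n$ straight lines, improving on Tóth's construction. Upper bounds for $k$-levels carry over with $\nu+1$ in place of $n$.

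## 1 Introduction

The choice of a rounding rule for allocating parliamentary seats has been contested since the first apportionments of the US House of Representatives. Jefferson proposed rounding down, Adams rounding up, and Webster rounding to the nearest integer [1]. All three rules belong to the family of *stationary divisor methods*, which scale the populations by a common factor and round up whenever the fractional part exceeds a threshold $\delta$. One way to measure how much this choice can matter is to count how often the outcome changes as $\delta$ runs from $0$ to $1$.

Cembrano et al. [2, Theorem 1] proved that the worst-case number of these breaking points for $n$ states has the same order as the worst-case complexity of a $k$-level in an arrangement of $n$ lines. Their reduction encodes the coordinates of an arrangement in the numbers of seats, so the house can be enormous. They leave bounds in terms of both $n$ and $H$ as an open direction.

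One might expect a small house to force simple behavior. If $H=O(n)$, most states hold only a few seats, and their lines pass through only a few common points. We show that this expectation is wrong.

### 1.1 Our Contribution and Techniques

Let $B(n,H)$ be the largest number of breaking points of an instance with at most $n$ states and at most $H$ seats. Theorem 1 shows that, for large $n$,
$$B(n,n)\ge n^{1+1/(\ln\ln n)^4}\qquad\text{and}\qquad B\big(n,n^{1+1/\ln\ln n}\big)\ge n^{1+1/(\ln\ln n)^3}.$$
Both bounds exceed $ne^{C\sqrt{\ln n}}$ for every constant $C$. The first rules out any upper bound of the form $(n+H)\operatorname{polylog}(n+H)$. The second yields the same lower bound for $k$-levels and halving lines (Corollary 1).

In Section 4, we build arrangements by alternating two operations. *Sharing* places copies of an arrangement on a grid so that each line serves many copies. *Substitution* inserts one arrangement at the vertices of another. After enough sharing, substitution multiplies the ratios of vertices to lines, up to a constant. Sharing requires slopes with a small common denominator, so the main task is to control this denominator throughout the recursion.

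In Section 5, we turn arrangements into apportionment instances. A line of integer slope $t$ becomes a state with about $t$ seats, so steep lines are expensive. We overcome this in two steps. A construction with quadratic residues first makes the lines of the arrangement so few that their total cost is negligible. The additional steep lines needed to keep the house size constant are then supplied by large states, each of which is reused in many copies.

### 1.2 Related Work

For background on apportionment, see Balinski and Young [1]. The closest work is [2], which also derives an $O(nH)$ upper bound from the majorization theorem of Marshall, Olkin, and Pukelsheim [9]. Jones, Ohlinger, and Wilson [8] count the sequences in which stationary divisor methods award seats as the house grows.

For $k$-levels, Dey [3] proved an upper bound of $O(n^{4/3})$. Two preprints from 2026 improve it to $O(n^{4/3-\varepsilon})$ for some $\varepsilon>0$ [11] and to $O_\varepsilon(n^{1+\varepsilon})$ for every $\varepsilon>0$ [6]. The best published lower bound is $ne^{\Omega(\sqrt{\ln n})}$, due to Tóth [12] and simplified by Nivasch [10]. Holmsen and Lee [7] recently obtained $\Omega(n^{1.27})$ for pseudolines; their result does not give arrangements of straight lines.

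We borrow three ideas. Replacing lines by parallel bundles and adding lines at the old vertices comes from Tóth and Nivasch, and Lemma 1 is essentially their doubling step. The grid in Lemma 3 is Elekes's point-line configuration [4]. The use of squares modulo a product of primes, followed by iteration, comes from Green and Ruzsa [5, Section 5]; we need a version for polynomials. Our lower bounds rely on no external result other than Chebyshev's estimates for primes.

## 2 Preliminaries

An instance consists of populations $p\in\mathbb N^n$ and a house size $H\in\mathbb N$. The outcome $f(p,H;\delta)$ of the $\delta$-divisor method is the set of vectors $x\in\mathbb N_0^n$ with sum $H$ for which some $\lambda>0$ satisfies
$$x_i-1+\delta\le\lambda p_i\le x_i+\delta\quad\text{for all }i.$$
For $\delta>0$, this means that the seats go to the $H$ smallest of the values $(t+\delta)/p_i$ with $t\in\mathbb N_0$. The *breaking points* are $0=\tau_0<\tau_1<\dots$, ending at $1$, where $\tau_j\le1$ is the largest number such that the outcome is constant on $(\tau_{j-1},\tau_j)$.

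At a point $(\delta,\lambda)$, state $i$ *claims* its seat number $t+1$ if $t+\delta<\lambda p_i$. The pair $(i,t)$ is *tied* if equality holds.

**Observation 1.** *Let $p$ be a vector of $n$ positive reals. Suppose there are $K$ points $(\delta,\lambda)$ with distinct $\delta\in(0,1)$, at each of which exactly $H-1$ seats are claimed and exactly two pairs $(i,t),(i',t')$ are tied, with $t\ne t'$. Then $B(n,H)\ge K$.*

Indeed, near such a point the last seat goes to the lower of two lines of different slopes, so the outcome differs on the two sides of their crossing. These crossings survive a small perturbation of $p$. We may therefore take $p$ rational and scale it to be integral.

**Tracks.** All lines are non-vertical. The *level* of a point is the number of lines strictly below it. A *track* is a multiset of $W$ lines together with $K$ points, called *marks*, with strictly increasing abscissae. Each mark lies on exactly two of the lines, called its *rails*, and these have different slopes. A *link* is the segment between two consecutive marks. The *variation* $V$ is the sum of the absolute level differences between consecutive marks. The *gain* is $K/(W+V)$.

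Suppose that all links have slopes strictly between $a$ and $b$. Through the midpoint of each link along which the level rises by $k$, draw $k$ lines of slope $b$. Where the level falls by $k$, draw $k$ lines of slope $a$ instead. These $V$ *balancing lines* put all marks on one level. The gain thus measures the number of vertices per line that a track provides on a single level.

## 3 Breaking Points in Terms of States and Seats

The following is our main result.

**Theorem 1.** *Let $\nu=\min\{n,H\}$.*

1. *If $g$ is nondecreasing and every level in an arrangement of $m$ lines has complexity $O(g(m))$, then $B(n,H)=O(g(\nu+1))$.*
2. *If $\nu$ is sufficiently large, then $B(n,H)\ge\nu^{1+1/(\ln\ln\nu)^4}$.*
3. *If $n$ is sufficiently large and $H\ge n^{1+1/\ln\ln n}$, then $B(n,H)\ge n^{1+1/(\ln\ln n)^3}$.*

Part 1 gives $B(n,H)=O(\nu^{4/3})$ by [3], and $B(n,H)\le\nu^{1+o(1)}$ by the preprint [6]. The construction for part 3 has a purely geometric consequence.

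**Corollary 1.** *For all sufficiently large $n$, some arrangement of $n$ lines in general position has a level with at least $n^{1+1/(\ln\ln n)^3}$ vertices. Some set of $2n$ points in general position has at least that many halving lines.*

The upper bound is a short consequence of [2], and we prove it first.

*Proof of part 1 of Theorem 1.* By [2, Theorem 1], an instance with $m$ states has $O(g(m))$ breaking points. Suppose there are more than $H+1$ states, and form a reduced instance from the $H+1$ most populous ones.

Fix $\delta>0$. If a state receives a seat, so does every strictly more populous state. Hence, after permuting states of equal population, every vector in the original outcome is a vector of the reduced outcome padded with zeros. Conversely, every vector in the reduced outcome leaves some state without a seat. Its multiplier therefore satisfies $\lambda p_i\le\delta$ for all deleted states, and the padded vector belongs to the original outcome.

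The reduced outcome thus determines the original one, so the original instance has no more breaking points than the reduced one. ∎

## 4 Tracks with Large Gain

A track is *normalized* if its first mark is the origin, all marks have abscissa at most $1$, and all lines and links have slopes in $[-1,1]$. We then also assume that all intercepts lie in $[-3,3]$. This loses nothing: moving a line with a larger absolute intercept to intercept $\pm3$ keeps it on the same side of every mark, at vertical distance at least $1$.

For a mark $z$, let $\operatorname{cr}(z,s)$ be the number of links met by the line through $z$ of slope $s$.

**Definition 1.** A normalized track is *regular* with parameters $(M,S,P,\Lambda)$, where $M,\Lambda\ge1$ and $2\le S\le P$, if the following hold.

- **Types.** The lines are divided into at most $M$ types. Each type has an interval in $[-1,1]$ of length at least $1/S$, and the slope of each of its lines is an endpoint of that interval. The two rails of a mark $z$ have the same type, whose interval we denote by $I(z)$.
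- **Separation.** Abscissae of marks differ by at least $1/P$. Each mark has vertical distance at least $1/P$ from every line other than its rails.
- **Crossings.** The mean of $\operatorname{cr}(z,s)$ is at most $\Lambda$ when $z$ is a uniformly random mark and $s$ is uniform in $I(z)$.

The track has *denominator* $Q$ if $Q$ is a power of two and all interval endpoints are multiples of $1/Q$.

Separation implies $K\le P+1$. Some constructions below only bound the slopes and the horizontal extent by $2$. A translation followed by $(x,y)\mapsto(x/2,y/4)$ then normalizes the track. This multiplies $S,P,Q$ by at most $4$ and changes no other parameter.

### 4.1 Operations on Tracks

The proofs of the next four lemmas are deferred to Appendix A. The first two provide a starting point and a common denominator.

**Lemma 1.** *There are regular tracks of arbitrarily large gain.*

**Lemma 2 (Rounding).** *A regular track with parameters $(M,S,P,\Lambda)$ can be replaced by one with the same $K,W,V$, parameters $(M,O(S),O(P),3\Lambda)$, and denominator $O(P^4)$.*

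The next operation reduces the number of lines per mark by a factor of order $E$, at the expense of a constant factor in the gain.

**Lemma 3 (Sharing).** *Given a regular track with parameters $(M,S,P,\Lambda)$ and denominator $Q$, and given $E\in\mathbb N$, there is a regular track with*
$$K'=E^2QK,\qquad W'=3EQW,\qquad V'\le5E^2Q(W+V)$$
*and parameters $(M,\ 9ES,\ 600E^3QP,\ 9(\Lambda+4E))$.*

For substitution, we place a small copy of a track $\mathcal B$ at most marks of a track $\mathcal A$. Each line of $\mathcal A$ becomes a bundle that balances all the copies along it. The lines of one copy still affect the levels of the other copies, and the crossing parameter limits this effect.

**Lemma 4 (Substitution).** *Let $\mathcal A$ and $\mathcal B$ be regular tracks with denominators, whose data carry subscripts $A$ and $B$. Put $Y=M_BS_A^2P_A\ln P_A$. There is a regular track $\mathcal A\circ\mathcal B$ with*
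$$K\ge\tfrac12K_AK_B,\qquad W\le W_AV_B+K_AW_B,\qquad V\le V_AV_B+15\Lambda_AK_AW_B,$$
*whose parameters and denominator satisfy*
$$M+1\le(M_A+1)(M_B+1),\qquad S=O(S_AS_B),\qquad \Lambda\le\Lambda_B+100\Lambda_A,$$
$$P=O(YP_B),\qquad Q=O(\max\{Q_A,\,Y,\,S_AQ_B\}).$$

The maximum in the last bound is essential. Rounding creates a large denominator, but a chain of $R$ substitutions pays for it only once rather than $R$ times.

### 4.2 The Recursive Construction

**Proposition 1.** *For all integers $R\ge2$ and $1\le J\le R$, there is a regular track with gain at least $\exp(R^J)$ whose parameter $P$ and denominator $Q$ satisfy*
$$\ln P=O(J^2R^{J+1}),\qquad \ln Q=O(JR^{J+1}).$$
*The implied constants are absolute.*

*Proof.* We construct tracks $\mathcal T_0,\dots,\mathcal T_J$, where $\mathcal T_j$ has gain at least $1600\exp(R^j)$. Lemmas 1 and 2 provide a fixed track $\mathcal T_0$.

Let $\mathcal T_j$ have data $K,W,V,M,S,P,\Lambda,Q$. Put $L=R^j$, $D=1600e^L$, and
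$$E_i=\lceil\Lambda\rceil\,\lceil500D\rceil^i\qquad(1\le i\le R).$$
Let $\mathcal A_i$ be obtained from $\mathcal T_j$ by sharing with factor $E_i$ and then rounding. Define
$$\mathcal B_R=\mathcal A_R,\qquad \mathcal B_i=\mathcal A_i\circ\mathcal B_{i+1},\qquad \mathcal T_{j+1}=\mathcal B_1.$$

*Gain.* With $N_i=5E_i^2QK/D$, Lemmas 2 and 3 give
$$K(\mathcal A_i)=\tfrac D5N_i,\quad W(\mathcal A_i)\le N_i/E_i,\quad V(\mathcal A_i)\le N_i,\quad\Lambda(\mathcal A_i)\le135E_i.$$
Let $U_R=N_R$ and $U_i=2N_iU_{i+1}$. We claim that
$$K(\mathcal B_i)\ge(D/20)^{R-i+1}U_i,\qquad W(\mathcal B_i)\le U_i/E_i,\qquad V(\mathcal B_i)\le U_i.$$
This holds for $i=R$. Assume it for $i+1$. The bound on $K$ follows directly from Lemma 4. Since $E_{i+1}\ge500DE_i$, that lemma also gives
$$W(\mathcal B_i)\le N_iU_{i+1}\Big(\frac1{E_i}+\frac D{5E_{i+1}}\Big)\le\frac{U_i}{E_i},\qquad V(\mathcal B_i)\le N_iU_{i+1}\Big(1+\frac{405DE_i}{E_{i+1}}\Big)\le U_i.$$
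Thus $\mathcal T_{j+1}$ has gain at least $\frac12(D/20)^R\ge(D/40)^R\ge1600e^{RL}$.

*Size.* One round multiplies $\ln(M+1)$ by at most $R$. The new crossing parameter is $O(RE_R)$, so one round adds $O(RL)$ to $\ln\Lambda$. Both logarithms are therefore $O(R^j)$ for $\mathcal T_j$, and $\ln E_i=O(RL)$.

Write $\ln S=\sigma_jL$, $\ln P=\pi_jL$, and $\ln Q=\kappa_jL$. For some $Z=(\pi_j+\kappa_j)L+O(RL)$, every $\mathcal A_i$ satisfies
$$\ln S(\mathcal A_i)\le\sigma_jL+O(RL),\qquad\ln P(\mathcal A_i)\le Z,\qquad\ln Q(\mathcal A_i)\le4Z.$$
Since $\ln Z\le Z/R+\ln R$, every substitution in this round has
$$\ln Y\le(1+1/R)Z+2\sigma_jL+O(RL).$$
Applying Lemma 4 along the chain and dividing by $RL$ yields
$$\begin{aligned}
\sigma_{j+1}&\le\sigma_j+O(R),\\
\pi_{j+1}&\le(1+1/R)(\pi_j+\kappa_j)+2\sigma_j+O(R),\\
\kappa_{j+1}&\le(4/R)(\pi_j+\kappa_j)+2\sigma_j+O(R).
\end{aligned}$$
The first inequality gives $\sigma_j=O(JR)$ for $j\le J$. Adding the other two and using $(1+5/R)^J\le e^5$ gives $\pi_j+\kappa_j=O(J^2R)$. The third then gives $\kappa_J=O(J^2+JR)=O(JR)$. ∎

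## 5 From Tracks to Small Houses

### 5.1 The Number of Seats Needed for a Track

For an integer $\Gamma\ge5$, call a track *$(\Gamma,\Pi)$-integral* if:

- its lines have integer slopes;
- its lines and links have slopes in $[-\Gamma,\Gamma]$;
- the horizontal extent of its marks is at most $\Pi$ times the shortest horizontal length of a link.

Such a track has $K\le\Pi+1$. The next two lemmas are proved in Appendix B.

**Lemma 5 (Realization).** *Every $(\Gamma,\Pi)$-integral track satisfies the following.*

1. *$B\big(W+V,\ 6\Gamma(W+V)\big)\ge K$.*
2. *For every integer $T>6\Gamma\Pi$, we have $B(m,m)\ge TK$ for some $m=O(T(V+\Gamma W))$.*

In the second part, the variation is no longer multiplied by $\Gamma$. The reason is that a single state with about $2T$ seats supplies one steep balancing line to each of $T$ copies. It remains to make the term $\Gamma W$ small.

**Lemma 6 (Thinning).** *Let $r$ be a sufficiently large integer. Suppose a regular track has gain at least $D$, parameter $P\le r^r$, and denominator $Q\le2^{r/100}$. Then there is a $(\Gamma,\Pi)$-integral track with $\ln(\Gamma\Pi)=O(r\ln^2r)$ whose data satisfy $V+\Gamma W\le11K/D$.*

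### 5.2 Lower Bounds on the Number of Breaking Points

*Proof of parts 2 and 3 of Theorem 1.* Take $(m,\gamma)=(\nu,4)$ for part 2 and $(m,\gamma)=(n,3)$ for part 3. Put
$$\alpha=\ln\ln m,\qquad L=\frac{2\ln m}{\alpha^\gamma},\qquad J=\Big\lceil\frac\alpha{\ln\alpha}\Big\rceil,\qquad R=\lceil L^{1/J}\rceil.$$
As $\ln L=\alpha-O(\ln\alpha)$, we have $R=(1+o(1))\alpha$. For large $m$, it follows that $J\le R-1$ and
$$L\le R^J\le L\Big(1+\frac1{R-1}\Big)^J\le eL.$$
Proposition 1 gives a track with gain at least $D=e^L=m^{2/\alpha^\gamma}$ and
$$\ln P=O(\alpha^3L/\ln^2\alpha),\qquad\ln Q=O(\alpha^2L/\ln\alpha).$$
Since $m^{1/\alpha^\gamma}\to\infty$, it suffices in both cases to obtain $\Omega(mD)$ breaking points.

*Part 2.* Let $r=\lceil CJR^{J+1}\rceil$ for a large constant $C$. Then $Q\le2^{r/100}$ and $\ln P\le Jr\le r\ln r$. Moreover, $\ln r=O(\alpha)$, so
$$r\ln^2r=O(\alpha^4L/\ln\alpha)=o(\ln\nu).$$
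Lemma 6 gives an integral track with $V+\Gamma W\le11K/D$ in which $\Gamma$, $\Pi$, and $K$ are all $\nu^{o(1)}$. For a small constant $c>0$, let $T=\lfloor c\nu/(V+\Gamma W)\rfloor$. Then $T=\nu^{1-o(1)}>6\Gamma\Pi$, and part 2 of Lemma 5 yields
$$B(n,H)\ge B(\nu,\nu)\ge TK=\Omega(\nu D).$$

*Part 3.* Here $W+V\le K\le P+1=n^{o(1)}$, and $30Q\le n^{1/\alpha}$ for large $n$. Stretch the track vertically by $Q$, so that its lines have integer slopes. Let $k=\lfloor n/(3(W+V))\rfloor$, and place very small homothetic copies at the points $(j,2Qj)$ for $0\le j<k$.

The lines of each copy pass below all later copies and above all earlier ones. The union thus has $kW$ lines, $kK=\Omega(nD)$ marks, and variation at most $k(V+2W)$. It is integral with $\Gamma=5Q$. Part 1 of Lemma 5 gives $B(n,30Qn)\ge kK$. ∎

*Proof of Corollary 1.* Add balancing lines to the last track. This gives at most $n$ lines, with all marks on one level. Add lines above all marks until there are $n$, and perturb to general position. The marks survive because each lies on exactly two lines. Adding $n$ further lines, suitably divided between above and below, makes this level the middle one. Point-line duality gives the second assertion. ∎

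## 6 Discussion

Restricting the house to as many seats as states does not bring the number of breaking points within a polylogarithmic factor of linear. Our bounds are asymptotic and say little about parliaments of realistic size.

The exact order of $B(n,H)$ remains open. In particular, we do not know whether $B(n,n)$ has the same order as the unrestricted maximum. The difference between our exponents $3$ and $4$ comes from Lemma 6. An explicit rate in the $n^{1+o(1)}$ upper bound would show how far either construction is from optimal.

## A Proofs Deferred from Section 4

We use the following estimate twice.

**Observation 2.** *Let a segment have slope in $[-1,1]$, horizontal length $w$, and horizontal distance at least $\Delta$ from a point $z$. The slopes $s\in[-1,1]$ of lines through $z$ that meet the segment form a set of measure at most $2w/\Delta$.*

Indeed, if the lines of slopes $s,s'$ meet it at $(x,y)$ and $(x',y')$, then $|(s-s')(x-x_z)|=|y-y'-s'(x-x')|\le2w$.

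### A.1 Proof of Lemma 1

Start with two lines of slopes $0$ and $1$, and mark their crossing. After $i$ steps, all slopes will be multiples of $2^{-i}$, and the slopes of the rails of each mark will differ by $2^{-i}$.

For one step, first perturb the intercepts so that the line through a mark $z$ with the mean slope of its rails contains no other mark $z'$. Each forbidden incidence is a nontrivial linear equation in the intercepts, because some rail of $z$ is not a rail of $z'$.

Next, replace every line by its vertical translates by $0,\varepsilon,\dots,(m-1)\varepsilon$, with $\varepsilon$ small. In suitable affine coordinates at an old mark, the two bundles are $y=\pm x+j\varepsilon$. Add the line $y=(2m-1)\varepsilon/4$, which has the mean slope, and mark its $2m$ crossings with these bundles. The crossings alternate between the bundles, and each has exactly $m$ lines of the two bundles below it.

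The new track has $2mK$ marks, $mW+K$ lines, and variation at most $mV+K^2$. For large $m$, the gain grows by a factor of at least $3/2$.

After the last step, every mark corresponds to a slope interval $[k2^{-i},(k+1)2^{-i}]$. Keep only the marks whose $k$ has the more frequent parity. This at most halves $K$ and does not increase $V$. Every slope is an endpoint of exactly one interval of that parity, which defines the types. After rescaling, the track is regular with some finite parameters. ∎

### A.2 Proof of Lemma 2

Let $\eta$ be the largest power of two below $cP^{-4}$, for a small absolute constant $c$. Round all interval endpoints, and hence all slopes, to multiples of $\eta$. Keep the intercepts, and move each mark to the new crossing of its rails.

The slopes of two rails differ by at least $1/S$, so marks move by $O(S\eta)$. The vertical distances between marks and lines change by $O(S\eta)$, and the slope between any two marks changes by $O(PS\eta)$. Thus the levels are unchanged, separations and interval lengths are at worst halved, and links have absolute slope at most $2$.

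Fix a mark $z$. A link incident to $z$ meets every line through $z$. Any other link is met exactly for the slopes between those from $z$ to its two endpoints. There are at most $P$ links, so $\int_{I(z)}\operatorname{cr}(z,s)\,ds$ changes by $O(P^2S\eta)\le1/(2S)$. The mean crossing number is therefore at most $2\Lambda+1\le3\Lambda$. Normalizing completes the proof. ∎

### A.3 Proof of Lemma 3

Shrink the track by the factor $\varepsilon=1/(100EQ)$. Place a copy of its marks at each site $(d,h/Q)$ with integers $0\le d<E$ and $0\le h<EQ$. Order the copies lexicographically by $(d,h)$, and call those with the same $d$ a *stack*. Replace each shrunken line by its vertical translates by $j/Q$ for $-EQ\le j<2EQ$.

*Levels.* Translating a line of slope $a$ by $(d,h/Q)$ gives its translate with index $j=h-Qad$, which is an integer in the permitted range. The other translates of that line stay at distance at least $1/Q-5\varepsilon$ from the marks of this copy. Hence each mark lies on exactly two lines and has distance at least $\varepsilon/P$ from all others. Its level is its old level plus
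$$\sum_{\text{old lines}}(h-Qad+EQ).$$
The level changes by at most $2W$ between consecutive copies in a stack, and by at most $3EQW$ between stacks. Therefore $V'\le E^2Q(V+5W)$.

*Crossings.* Fix a mark $z$ and write $I=I(z)$. A line through $z$ with slope in $I$ meets at most $E$ links joining different stacks. Its height varies by at most $\varepsilon$ over the width of a stack. It thus meets at most two links joining copies in each stack, and it meets no other copy in its own stack.

Consider another stack, whose index differs by $\Delta\ge1$. As the slope ranges over $I$, the number of copies met in that stack is at most
$$Q(|I|\Delta+4\varepsilon)+1\le3Q|I|\Delta,$$
since $|I|\ge1/Q$. By Observation 2, the links of each such copy contribute at most $4\varepsilon/\Delta$ to the integral of the crossing number over $I$. The stack thus contributes at most $12Q\varepsilon\le1$ to the mean. Including the copy containing $z$, the overall mean is at most $\Lambda+4E$.

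*Making the abscissae increase.* Put $\tilde x=x+y/(2E)$. There are three kinds of links:

- Within a copy, $\Delta\tilde x\ge\Delta x/2$ and $|\Delta y|\le\Delta x$.
- Between copies in a stack, $\Delta\tilde x\ge48\varepsilon$ and $|\Delta y|\le1/Q+\varepsilon$.
- Between stacks, $\Delta\tilde x\ge1/4$ and $|\Delta y|\le E$.

Thus $\tilde x$ increases along the marks and stays in $[0,E]$, and $|\Delta y|\le4E\Delta\tilde x$ on every link. The linear map $(x,y)\mapsto(\tilde x/E,\ y/(4E^2))$ therefore produces a normalized track.

For a line of slope $s\in[-1,1]$, this map divides signed vertical distances by a number in $[2E^2,6E^2]$. It sends $s$ to $s/(4E+2s)$, a function whose derivative lies in $[1/(9E),1/E]$. Levels are preserved, intervals shrink by a factor of at most $9E$, and means over intervals grow by a factor of at most $9$. With the inherited types, the stated parameters follow. ∎

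### A.4 Proof of Lemma 4

Let $\theta$ and $\rho$ be the largest powers of two with
$$\theta\le\frac1{10S_A},\qquad\rho\le\frac1{2000M_BS_AP_A(1+\ln P_A)}.$$

*Choosing slopes.* For every type of $\mathcal A$, choose a number uniformly from the middle third of its interval. Write $c_z$ for the number belonging to the type of the rails of $z$. For any fixed $e\in[-1,1]$, the slope $c_z+\theta e$ is uniform on a subinterval of $I(z)$ of length $|I(z)|/3$.

Let $\ell(z,s)$ be the line through $z$ of slope $s$. Say that it *grazes* another mark $w$ of $\mathcal A$ if their vertical distance is at most $8\rho$. Let $\operatorname{gr}(z,s)$ count the grazed marks. The slopes for which $w$ is grazed form an interval of length $16\rho/|x_z-x_w|$. With either $z$ or $w$ fixed and the sum taken over the other, separation gives
$$\sum\Pr[\ell(z,c_z+\theta e)\text{ grazes }w]\le48\rho S_A\cdot2P_A(1+\ln P_A)\le\frac1{20M_B}.$$

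Call $w$ *spoiled* if it is grazed by some $\ell(z,c_z+\theta e)$, where $e$ is one of the at most $2M_B$ interval endpoints of $\mathcal B$. Let $F_1$ be the number of spoiled marks, and put
$$F_2=\sum_z\ \sum_{\text{lines }\ell\text{ of }\mathcal B}\operatorname{cr}\big(z,c_z+\theta\operatorname{slope}(\ell)\big),$$
$$F_3=\sum_z\ \sum_{\text{marks }\zeta\text{ of }\mathcal B}\frac1{|I(\zeta)|}\int_{I(\zeta)}(\operatorname{cr}+\operatorname{gr})(z,c_z+\theta e)\,de.$$
Here and below, $\operatorname{cr}$ refers to $\mathcal A$. The three expectations are at most $K_A/10$, $3\Lambda_AK_AW_B$, and $4\Lambda_AK_AK_B$. By Markov's inequality and a union bound, we can fix the choices so that
$$F_1\le K_A/2,\qquad F_2\le12\Lambda_AK_AW_B,\qquad F_3\le16\Lambda_AK_AK_B.$$
Let $\tilde c_z$ be $c_z$ rounded to the nearest multiple of $\rho$.

*Construction.* At each unspoiled mark $z$, place the image of the lines and marks of $\mathcal B$ under
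$$(x,y)\mapsto z+\rho\,(x,\ \tilde c_zx+\theta y).$$
These copies provide all the marks of the new track, so $K\ge K_AK_B/2$. The marks of a copy lie within $\rho$ of $z$ in each coordinate. Copies at marks of the same type are translates of each other.

For a type with interval $[a,b]$, consider such a copy placed at the origin. Its link slopes lie in $[a+2\theta,b-2\theta]$. Take its balancing lines of slopes $a$ and $b$, and pad each of the two families to $V_B$ lines using intercept $3\rho$. All these lines have absolute intercept at most $3\rho$ and distance at least $\theta\rho/P_B$ from the marks of the copy.

Replace each line of $\mathcal A$ of this type by the family of the same slope, translated by a point of that line. The result does not depend on the point chosen. Hence the bundles replacing the two rails of $z$ balance the copy at $z$, simultaneously for all $z$.

*A comparison.* Call a line *close* to $\ell(z,s)$ if its slope lies in $[-1,1]$ and within $\rho$ of $s$, and it contains a point within $\rho$ of $z$ in each coordinate. Over the horizontal extent of the track, the two lines differ in height by at most $4\rho$. This gives the following fact.

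> $(\ast)$ If $\ell(z,s)$ does not graze $w\ne z$, then the copy at $w$ has distance at least $\rho$ from every close line. It lies above that line exactly when $w$ lies above $\ell(z,s)$.

The image at $z$ of a line of $\mathcal B$ of slope $e$ is close to $\ell(z,c_z+\theta e)$, which grazes no unspoiled mark.

*Variation.* The level of a mark in the copy at $w$ has three parts.

- The lines of that copy and the two bundles balancing it contribute the same amount at every mark of every copy.
- The other bundles contribute $V_B$ times the level of $w$ in $\mathcal A$.
- Lines of other copies contribute an amount that depends only on $w$, by $(\ast)$.

By $(\ast)$ again, the contribution to the third part of a line close to $\ell(z,c_z+\theta e)$ changes at most $\operatorname{cr}(z,c_z+\theta e)+2$ times along the track. Thus
$$V\le V_AV_B+F_2+2K_AW_B\le V_AV_B+15\Lambda_AK_AW_B.$$

*Crossings.* Consider the image of a mark $\zeta$ in the copy at $z$. Its interval is a translate of $I=c_z+\theta I(\zeta)$. Each line through it with slope in that interval is close to $\ell(z,s)$ for the corresponding $s\in I$. We count three kinds of links.

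Links of its own copy contribute at most $\Lambda_B$ on average over $\zeta$ and $s$.

By $(\ast)$, a link joining two copies can be met only if one of their base marks is $z$ or is grazed, or if the base marks lie on opposite sides of $\ell(z,s)$. There are at most $2+2\operatorname{gr}(z,s)+\operatorname{cr}(z,s)$ such links.

Links inside the copy at $w\ne z$ can be met only if some slope in $I$ grazes $w$. Neither endpoint of $I$ does, as $w$ is unspoiled. The entire grazing interval, of length $16\rho/|x_z-x_w|$, then lies in $I$. By Observation 2, the copy contributes at most $4\rho/|x_z-x_w|$ to the integral of the crossing number. All such copies together therefore contribute at most $\int_I\operatorname{gr}(z,s)\,ds$.

The mean crossing number is thus at most $\Lambda_B+2+3F_3/K\le\Lambda_B+100\Lambda_A$.

*Remaining parameters.* Bundles keep their types. A line in a copy receives a pair of types, one from each track. All intervals have length at least $\theta/S_B$, and all separations are at least $\theta\rho/P_B$. A denominator is $\max\{Q_A,1/\rho,Q_B/\theta\}$. Links joining copies have absolute slope at most $2$, and the horizontal extent is at most $2$. Normalizing gives the stated bounds. ∎

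## B Proofs Deferred from Section 5

### B.1 Proof of Lemma 5

Apply a shear that adds $2\Gamma$ to all slopes, so that lines and links have slopes in $[\Gamma,3\Gamma]$. Translate and scale so that the marks $(x_k,y_k)$ start at the origin and satisfy $x_k\le1$ and $x_{k+1}-x_k\ge1/\Pi$. Their heights increase and lie in $[0,3\Gamma]$.

Use the coordinates $u=1/\lambda$ and $v=\delta/\lambda$. A state of population $p$ claims seat $t+1$ exactly when $tu+v<p$. Given a center with $0<v_0<u_0$ and a scale $\varepsilon_0>0$, we *embed* the track by
$$(x,y)\mapsto(u,v)=(u_0-\varepsilon_0x,\ v_0+\varepsilon_0y).$$
A line $y=tx+\beta$ with $t\in\mathbb N_0$ becomes a state of population $p=tu_0+v_0+\varepsilon_0\beta$. Then
$$p-(tu+v)=\varepsilon_0(tx+\beta-y).$$
For small $\varepsilon_0$, this state claims $t+1$ seats at a mark below the line and $t$ seats at every other mark. It is tied exactly at the marks on the line. Also, $\delta=v/u$ increases strictly along the marks.

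*Part 1.* Add balancing lines of slopes $0$ and $4\Gamma$, and embed at $(u_0,v_0)=(1,1/2)$. There are $W+V$ states. They claim the same number of seats at every mark, and this number is at most $(4\Gamma+1)(W+V)$. Observation 1 applies.

*Part 2.* For $1\le j\le T$, choose $\delta_j$ very close to $j/(T+1)$ and put
$$\lambda_j=T+j+\delta_j,\qquad u_j=1/\lambda_j,\qquad v_j=\delta_j/\lambda_j.$$
Then $u_j$ decreases, $v_j$ increases, and $0<\delta_{j+1}-\delta_j<2/(T+1)$. We also require
$$(t+\delta_i)\lambda_j/\lambda_i-\delta_j\notin\mathbb Z\qquad\text{for all }i\ne j\text{ and }t\in\{0,\dots,3\Gamma\}.\tag{1}$$
This holds for generic choices, since the expression is an affine function of $\delta_j$ with slope $(t+\delta_i)/\lambda_i-1\ne0$.

Embed a copy of the track, together with its horizontal balancing lines, at each center $(u_j,v_j)$ with scale $\varepsilon/(T+j)$. Here $\varepsilon$ is sufficiently small. By (1), a state from one copy has no ties and a constant number of claims on the marks of any other copy.

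The steep balancing lines are shared among all copies. If the level rises by $l$ from mark $k$ to mark $k+1$, add $l$ *large states* of population $1-\varepsilon\xi_k$, where $\xi_k=(x_k+x_{k+1})/2$. Since $(T+j)u_j+v_j=1$, such a state corresponds in copy $j$ to the line
$$y=(T+j)(x-\xi_k).$$
As $T>6\Gamma\Pi$, this line is below the first $k$ marks and above the rest. It therefore acts as a steep balancing line in every copy. Consequently, the total number of claims has a constant value $C_j$ on the marks of copy $j$, and exactly the two rails are tied at each mark.

We next show that $C_j\le C_{j+1}$, by comparing the last mark of copy $j$ with the first mark of copy $j+1$.

- A large state claims $T+j+1$ seats at both.
- A state representing a horizontal line of copy $i$ claims no seat at either mark if $i\le j$, and one seat at both if $i>j$.
- Every other state has population greater than $5/(2T+1)>2/(T+1)$. Since $\lambda_{j+1}-\lambda_j>1$, its value of $\lambda p-\delta$ increases, so it loses no claim.

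For each $j<T$, now add $C_{j+1}-C_j$ states with population strictly between $v_j$ and $v_{j+1}$. Each claims one seat in copies $1,\dots,j$ and none afterwards, without ties. The total number of claims is then $C_T$ at all $TK$ marks.

Finally, we count. There are at most $V$ large states, each claiming at most $2T+1$ seats. At most $TV$ states represent horizontal lines, and each claims at most one seat. The $TW$ states representing lines of the track claim $O(\Gamma)$ seats each, because $\lambda_j/\lambda_i\le2$ for all $i,j$. Hence $C_T=O(T(V+\Gamma W))$, and the number of states is at most $V+TV+TW+C_T$. Observation 1 with $H=C_T+1$ finishes the proof. ∎

### B.2 Proof of Lemma 6

Let $G$ be the product of the first $r$ odd primes. Chebyshev's estimates give $\ln G=O(r\ln r)$. Put
$$E=G^2,\qquad X=100EQ^4\lceil P\rceil,\qquad\Gamma=X^3,$$
so that $\ln X=O(r\ln r)$. Call a slope *special* if it equals $aX-a^2$ for an integer $a$ with $|a|\le Q$.

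*Step 1: sharing with special slopes.* Apply $(x,y)\mapsto(x/2,QXy/2)$ to the given track. Its lines become $y=aXx+\beta$ with integers $|a|\le Q$. The abscissae of the marks lie in $[0,1/2]$ and are at least $1/(2P)$ apart. The vertical distance from a mark to any line other than its rails lies between $50EQ^5$ and $3QX$.

Replace each line by the lines
$$y=(aX-a^2)x+\beta+j(X^2-aX),\qquad-EQ\le j<2EQ.$$
Consider the sites $(dX+h,\ hX^2)$ with integers $0\le d<E$ and $0\le h<EQ$. Their abscissae are distinct integers, ordered lexicographically by $(d,h)$. We have the identity
$$hX^2-(aX-a^2)(dX+h)=(h-ad)(X^2-aX)+a^2h.$$
In coordinates centered at a site, the line with index $j=h-ad$ therefore reads
$$y=aXx+\beta-a^2(x+h).$$
For $|x|\le1$, it is within $EQ^3$ of the original line.

In these coordinates, the rails of each old mark still cross, within horizontal distance $4EQ^3/X\le1/(25P)$ of that mark. We mark this crossing. Its signed vertical distances to the lines with index $h-ad$ differ from the old distances by at most $10EQ^4$, so they keep their signs. Lines with other indices are shifted by at least $X^2/2>6QX$ and miss the copy.

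The level of each new mark is thus its old level plus $\sum(h-ad+EQ)$, summed over the old lines. As in Lemma 3, the resulting track has
$$K_0=E^2QK,\qquad W_0=3EQW,\qquad V_0\le5E^2Q(W+V).$$
In particular,
$$\frac{W_0}{K_0}\le\frac3{G^2D},\qquad\frac{V_0}{K_0}\le\frac5D.\tag{2}$$

A link within a copy has width at least $1/(4P)$ and height at most $2QX$. A link between copies has width at least $1/3$ and height at most $2EQX^2$. The total width is at most $EX$. The track is therefore $(\Gamma,X^2)$-integral, and all its lines have special slopes.

*Step 2: sites that lie on few lines of each special slope.* Write $[z]$ for the residue of $z$ in $\{0,\dots,G-1\}$. For integers $0\le x_0,x_1<G$, define the site
$$(x,y)=\big(x_1X+x_0,\ \ [x_1^2]X^2+[2x_0x_1]X+[x_0^2]\big).$$
These $G^2$ sites have distinct integer abscissae. Put $\varphi=(2/3)^r$. We claim that, for each special slope $t=aX-a^2$, the expression $y-tx$ takes at most $\varphi G^2$ values on the sites.

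Expanding gives $y-tx=c_2X^2+c_1X+c_0$, where
$$c_2=[x_1^2]-ax_1,\qquad c_1=[2x_0x_1]-ax_0+a^2x_1,\qquad c_0=[x_0^2]+a^2x_0.$$
Each $|c_i|$ is at most $3Q^2G$. Fix a prime $q$ dividing $G$. In $\mathbb F_q[Z]$, put $\chi=x_1Z+x_0$ and $\psi=aZ-a^2$. Then
$$c_2Z^2+c_1Z+c_0=\chi(\chi-\psi).$$
The right side is invariant under the involution $\chi\mapsto\psi-\chi$, which has exactly one fixed point. It therefore takes at most $(q^2+1)/2\le5q^2/9$ values.

By the Chinese remainder theorem, $(c_2,c_1,c_0)$ takes at most $(5/9)^rG^2$ values modulo $G$. Each has at most $(7Q^2)^3$ lifts in the permitted range. Since $Q\le2^{r/100}$, we have $343Q^6(5/9)^r\le\varphi$ for large $r$. This proves the claim.

*Step 3: iteration.* Suppose we have a $(\Gamma,\Pi_i)$-integral track with special slopes and data $K_i,W_i,V_i$. Move its first mark to the origin and shrink it homothetically to width $1/(20\Gamma)$. Every mark then satisfies $|y-tx|\le1/10$ for every special slope $t$. Move lines of absolute intercept greater than $1/5$ to intercept $\pm1/5$. This preserves all levels, and every mark is now within vertical distance $3/10$ of every line.

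Place a copy of the marks at every site from Step 2. Replace each line of slope $t$ by its vertical translates by the distinct values of $y-tx$ on the sites. These values are integers. Hence every mark still lies on exactly two lines, and levels within a copy are shifted by a constant. Bounding the change between consecutive copies by the total number of lines, we obtain
$$K_{i+1}=G^2K_i,\qquad W_{i+1}\le\varphi G^2W_i,\qquad V_{i+1}\le G^2V_i+G^2W_{i+1}.$$
Links between copies have width at least $1/2$ and absolute slope at most $5GX^2\le\Gamma$. The total width is at most $GX+1$. So the new track is $(\Gamma,X^5\Pi_i)$-integral, again with special slopes.

Starting from (2), after $k$ iterations we have
$$\frac{W_k}{K_k}\le\frac{3\varphi^k}{G^2D},\qquad\frac{V_k}{K_k}\le\frac5D+\frac3D\sum_{i\ge1}\varphi^i\le\frac8D.$$
Take $k=\lceil\ln\Gamma/\ln(1/\varphi)\rceil=O(\ln r)$. Then $V_k+\Gamma W_k\le11K_k/D$ and $\ln(\Gamma\Pi_k)=O(k\ln X)=O(r\ln^2r)$. ∎
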